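# The Price of the Average: Sharp Limits of KL Regularization under Asynchronous Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Vieillard et al. (2020) showed that adding a Kullback-Leibler (KL) penalty to soft value iteration averages its errors and leaves its limit unchanged. Their scheme updates all state-action pairs at once, a requirement that is unnecessary without the penalty. We determine how far it can be dropped with the penalty. Let $\beta=\lambda/(\lambda+\tau)$, where $\lambda$ and $\tau$ are the KL and entropy weights, and let $\gamma$ be the discount factor. The one-entry version of the scheme, tabular Munchausen Q-learning, converges under the usual assumptions of Q-learning if and only if $\beta+\gamma\le1$. Beyond this line, it can lose a constant fraction of the value range forever, on three states and without any error. Independent sampling does not remove the problem. We compute the exact discount factor above which it can make the solution unstable, and construct examples in which convergence has probability zero. This critical discount is below one exactly when $\lambda>\tau>0$, although each regularizer alone converges under the same sampling.

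## 1 Introduction

In Reinforcement Learning (RL), a KL penalty between successive policies is commonly seen as a stabilizer. Vieillard et al. [1] gave this view a precise form. With KL regularization alone, approximate value iteration has a loss that is linear in the horizon and depends on the average of the errors. With an additional entropy term, the error-free scheme converges to the entropy-regularized optimum for every $\beta<1$, and errors enter through a moving average with parameter $\beta$. Larger values of $\beta$ average better, and the only visible cost is speed. Munchausen RL [2] implements this scheme with a single table or network, using $\beta=0.9$ and $\gamma=0.99$.

These results concern synchronous sweeps. For unregularized or entropy-regularized value iteration, this restriction is harmless. The operator is a supremum-norm contraction, so entries can be updated one at a time, in any order, from sampled transitions [3, 4]. We ask whether the guarantees of [1] can be improved in the same way.

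They can, but only in a small range of parameters. For arbitrary update orders, convergence is guaranteed exactly when $\beta+\gamma\le 1$. For $\gamma=0.99$, this allows $\beta\le0.01$, which leaves almost no averaging.

One might attribute this to adversarial scheduling. We therefore also consider pairs drawn independently from a fixed distribution, and obtain a second exact threshold, for linear stability. For $\beta=0.9$, it lies at $\gamma\approx0.903$. Above it, the algorithm can fail almost surely with a tabular representation, decreasing step sizes, independent centered errors, and even on-policy actions. To our knowledge, neither this failure nor the two thresholds were known.

## 2 Background and Notations

We use the notations of [1]. A finite Markov decision process (MDP) is a tuple $\{\mathcal S,\mathcal A,P,r,\gamma\}$ with $|r|\le r_{\max}$ and $\gamma\in(0,1)$. We write $H=1/(1-\gamma)$ and $(Pv)(s,a)=\sum_{s'}P(s'|s,a)v(s')$. The bracket $\langle\cdot,\cdot\rangle$ is the state-wise scalar product over actions, and $\mathcal H$ is the entropy.

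For $\tau\ge0$, the regularized value $q^\tau_\pi$ is the solution of $q=r+\gamma P(\langle\pi,q\rangle+\tau\mathcal H(\pi))$. We set $v^\tau_\pi=\langle\pi,q^\tau_\pi\rangle+\tau\mathcal H(\pi)$. The optimal values are $q_*^\tau$ and $v_*^\tau$, and the superscript is dropped when $\tau=0$. For $\tau>0$, the optimal policy is $\pi_*=\exp((q_*^\tau-v_*^\tau)/\tau)$ [5]. As in [1], the loss of $\pi$ is $\|q_*^\tau-q_\pi^\tau\|_\infty$.

Throughout, $\lambda>0$ and $\tau\geq0$, and we write $\theta=\lambda+\tau$ and $\beta=\lambda/\theta$.

## 3 Asynchronous Regularized VI

**The one-table form.** The scheme MD-VI($\lambda,\tau$) of [1] chooses $\pi_{k+1}$ to maximize $\langle\pi,q_k\rangle-\lambda\,\mathrm{KL}(\pi\|\pi_k)+\tau\mathcal H(\pi)$, and backs up the value of this maximum. For $\psi\in\mathbb R^{\mathcal S\times\mathcal A}$, define
$$v_\psi=\theta\ln\sum_a e^{\psi(\cdot,a)/\theta},\qquad \pi_\psi=e^{(\psi-v_\psi)/\theta},$$
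$$G(\psi)=r+\gamma Pv_\psi-(1-\beta)\psi-\beta v_\psi .$$
In the variable $\psi=q_k+\lambda\ln\pi_k$, an exact iteration of MD-VI is $\psi\leftarrow\psi+G(\psi)$ [1, Appx. B.1]. For $\tau>0$, its fixed point is $\psi_*=v_*^\tau+\theta\ln\pi_*$.

**One entry at a time.** Write $v_k=v_{\psi_k}$ and $\pi_k=\pi_{\psi_k}$. At step $k$, a pair $(s_k,a_k)$ and a step size $\eta_k\in(0,1]$ are selected, possibly depending on the past. A state $s'_k\sim P(\cdot|s_k,a_k)$ is drawn, and only the selected entry changes:
$$\psi_{k+1}(s_k,a_k)=(1-\eta_k)\psi_k(s_k,a_k)+\eta_k\Big(r(s_k,a_k)+\lambda\ln\pi_k(a_k|s_k)+\gamma v_k(s_k')+\epsilon_k\Big).\tag{1}$$
The errors $\epsilon_k$ are uniformly bounded, and centered given the past and the selection. We call the schedule *admissible* if, almost surely, the step sizes used at each pair have an infinite sum and $\sum_k\eta_k^2$ is bounded by a constant.

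**Links to existing algorithms.** Update (1) is the tabular Munchausen update [2], without clipping or target table. It is also the incremental form of Conservative Value Iteration [6]. For $\tau=0$, it is that of log-sum-exp Dynamic Policy Programming [7]. Setting $\lambda=0$ gives soft Q-learning.

*Table 1: Guarantees that hold for every MDP.*

| Updates | Only entropy | Both | Only KL |
|---|---|---|---|
| Synchronous, exact | converges [5] | converges [1, 6] | converges [1] |
| Independent pairs | converges [4] | **linearly stable iff $\gamma\le\gamma_c$** (Thm. 2) | **converges** (Prop. 1) |
| Any admissible schedule | converges [4] | **converges iff $\beta+\gamma\le1$** (Thm. 1) | **can fail for every $\gamma$** (Thm. 1) |

## 4 Theoretical Analysis

**Analysis of arbitrary schedules.** The following result is proved in Appx. B.1 and B.2.

**Theorem 1.**

*(i) If $\beta+\gamma\le1$, then $\psi_k\to\psi_*$ almost surely, for every MDP, initial table and admissible schedule.*

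*(ii) If $\beta+\gamma>1$ and $r_{\max}/\theta$ is large enough, there are a deterministic three-state MDP and an initial table, with $\pi_0$ uniform and $\|\psi_0\|_\infty\le Hr_{\max}$, that have the following property. For every sequence $\eta_k\in(0,1]$ with infinite sum, there is an update order that gives each pair an infinite sum of step sizes and for which, with $\epsilon_k=0$,*
$$\|q_*^\tau-q^\tau_{\pi_k}\|_\infty\ \ge\ \frac{\gamma\, r_{\max}}{4(1-\gamma)}\qquad\text{for all large }k .$$
*The same bound holds for $\|q_*-q_{\pi_k}\|_\infty$.*

**Size of the failure.** The loss in (ii) is proportional to the whole range of values, and it does not shrink as $\theta\to0$ with $\beta$ fixed. The MDP is trivial as a control problem, since actions do not affect transitions. Two actions suffice when $\beta\ge3(1-\gamma)$. If $\tau>0$ and the step size is constant, the order can be periodic and update all pairs equally often.

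**Origin of the threshold.** Each update subtracts a baseline $\beta v_k(s)$. In a synchronous sweep, all actions of a state receive the same baseline, which cancels in the softmax. Entries written at different times receive different baselines. A state can then amplify the oscillation of its backups, and we show that the worst amplification factor is $1/(1-\beta)$. Discounting compensates for it when $\gamma\le1-\beta$. In that range, the moving average of [1, Thm. 2] puts a weight of at least $\gamma$ on the latest error.

**Analysis of independent sampling.** Suppose now that the step sizes are deterministic and that the pairs are drawn independently from a distribution $d>0$. The mean update is $\eta_kDG(\psi_k)$, with $D=\operatorname{diag}(d)$. For $\tau>0$, let $J$ be the Jacobian of $G$ at $\psi_*$, and define
$$m=\max_{0\le t<1}\ t\left(1-\frac\tau\lambda\cdot\frac{1+t^2}{1-t^2}\right),\qquad \gamma_c=\frac1{\sqrt{1+m^2}} .\tag{2}$$
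The next result is proved in Appx. B.3.

**Theorem 2.** *Let $\tau>0$.*

*(i) If $\gamma\le\gamma_c$, all eigenvalues of $DJ$ have negative real part, for every MDP and every $d>0$.*

*(ii) If $\gamma>\gamma_c$, there is an MDP for which $DJ$ has an eigenvalue with positive real part. Here $d(s,a)=\pi_*(a|s)/|\mathcal S|$, which is a stationary distribution of $\pi_*$ in this MDP.*

*(iii) On the MDP of (ii), let $\eta_k=(k+1)^{-\alpha}$ with $\alpha\in(1/2,1]$, and let the $\epsilon_k$ be independent fair signs multiplied by any $\sigma>0$. For every initial table,*
$$\mathbb P\big(\|q_*^\tau-q_{\pi_k}^\tau\|_\infty\to0\big)=0 .$$
*This holds when the pairs are drawn independently from $d$. It also holds when $s_k$ is drawn uniformly and $a_k\sim\pi_k(\cdot|s_k)$.*

**The critical discount.** We have $\gamma_c=1$ exactly when $\lambda\le\tau$. The solution is thus linearly stable at every horizon if and only if the KL weight is at most the entropy weight. For $\beta=0.9$, we get $m\approx0.474$ and $\gamma_c\approx0.903$. As $\beta\to1$, $\gamma_c$ decreases to $1/\sqrt2$.

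**Interplay between the two regularizers.** Entropy alone converges under independent sampling. So does KL alone, by an adaptation of the averaging argument of [1] given in Appx. B.4.

**Proposition 1.** *Let $\tau=0$. Draw the pairs independently from any $d>0$, with deterministic step sizes such that $\sum\eta_k=\infty$ and $\sum\eta_k^2<\infty$. Then $q_{\pi_k}\to q_*$ almost surely.*

The failure in Thm. 2 therefore needs both regularizers.

We close this discussion with related work. Williams and Baird [8] showed that asynchronous policy iteration can cycle. The idea of circulating high and low values around a ring, used in Thm. 1(ii), comes from their examples. These rely on a chosen order of hard policy updates, whereas Thm. 2 concerns a smooth update under random sampling. Stability under every positive diagonal scaling is known in matrix theory as D-stability, and our proof of Thm. 2(i) is a small-gain argument. Recent work on policy mirror descent with one-step temporal-difference evaluation [9, 10] includes coordinatewise and off-policy updates. Those methods keep separate policy and value tables, and so differ from (1).

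**Limitations of our analysis.** Our results concern the one-table update. They do not contradict [1], where skipped entries would count as errors that need not be small or centered. Nor do they show that deep Munchausen agents fail, since target networks bring those agents closer to the synchronous scheme. Thm. 2(i) is local, and global convergence under independent sampling remains open for $1-\beta<\gamma\le\gamma_c$. Finally, unlike Thm. 1(ii), Thm. 2(iii) does not quantify the persistent loss.

## 5 A Small Example

The instability appears in a small deterministic MDP. Take $\beta=0.9$, $\gamma=0.99$ and any $\theta>0$. The states form a ring of length 16, and all rewards are zero. One action moves back by one state, and the other moves forward by two. The policy $\pi_*$ is uniform. Sample states uniformly, and sample the first action with probability $0.9$.

On tables of the form $e^{2\pi\mathrm i s/16}x_a$, the matrix $3200\,DJ$ acts as
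$$\begin{pmatrix}9(C_1-2)&9C_1\\ C_2&C_2-2\end{pmatrix},\qquad C_1=9.9e^{-\mathrm i\pi/8}-9,\quad C_2=9.9e^{\mathrm i\pi/4}-9 .$$
To two decimals, its characteristic polynomial is $z^2+(20.68+27.10\,\mathrm i)z+69.36-57.81\,\mathrm i$, and one root is $0.20+2.49\,\mathrm i$. The proof of Thm. 2(iii) then applies to this sampling distribution. Soft Q-learning converges on the same data.

## 6 Conclusion

We determined how far the convergence of KL-regularized value iteration survives one-entry updates. It survives all admissible schedules exactly when $\beta+\gamma\le1$. Its solution is linearly stable under all sampling distributions exactly when $\gamma\le\gamma_c$. At long horizons, the large values of $\beta<1$ that average errors well violate both conditions. The synchronous structure assumed in [1] is therefore essential in the regime where averaging is most useful.

---

**Content.** Appx. A gathers basic facts about update (1). Appx. B proves the results of Sec. 4.

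## A Basic Facts

Write $\ell=\ln|\mathcal A|$, so that $\max_a\psi\le v_\psi\le\max_a\psi+\theta\ell$. We call the last bracket of (1) the *target*.

**Boundedness.** Let $R$ bound $|r+\epsilon_k|$, and let $M=\max(\|\psi_0\|_\infty,H(R+\theta\ell))$. We claim that $|\max_a\psi_k(s,a)|\le M$ for all $k$ and $s$, and argue by induction. Every target is at most $R+\gamma(M+\theta\ell)\le M$. If the updated entry is maximal in its state, then $\ln\pi_k(a_k|s_k)\ge-\ell$, so the target is at least $-R-\lambda\ell-\gamma M\ge-M$. Otherwise, the maximum cannot decrease.

Hence $v_k$ is bounded. If $\tau>0$, so is $\psi_k$, because (1) multiplies the entry by $1-(1-\beta)\eta_k$ and adds $\eta_k$ times a bounded term. These bounds do not depend on the schedule.

**Removing the noise.** Let $\tau>0$ and let the schedule be admissible. The variables $\chi_k=\gamma v_k(s_k')-\gamma Pv_k(s_k,a_k)+\epsilon_k$ are bounded martingale differences. By martingale convergence, the tails
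$$W_k(s,a)=\sum_{j\ge k}\eta_j\chi_j\mathbf 1\{(s_j,a_j)=(s,a)\}$$
exist and tend to zero almost surely. Define
$$\delta_k=\psi_k+W_k-\psi_*,\qquad y_k=v_{\psi_k+W_k}-v_*^\tau=\theta\ln\langle\pi_*,e^{\delta_k/\theta}\rangle .$$
Only the entry $(s_k,a_k)$ of $\delta_k$ changes at step $k$, and it changes by $\eta_kG(\psi_k)(s_k,a_k)$. Since $G$ is Lipschitz and $G(\psi_*)=0$, at this entry we have
$$\delta_{k+1}=\delta_k+\eta_k\big(u_k-(1-\beta)\delta_k-\beta y_k(s_k)\big),\qquad u_k=\gamma Py_k(s_k,a_k)+o(1).\tag{3}$$

**No overshoot.** We call the bracket in (3) the *drift*. With $u_k$ and the other entries fixed, it is a decreasing function $\rho$ of the updated entry, with slope at least $-1$. So, for $\eta\le1$, the map $x\mapsto x+\eta\rho(x)$ is nondecreasing, and $\rho(x+\eta\rho(x))$ lies between $0$ and $\rho(x)$.

## B Proofs of Theoretical Results

### B.1 Proof of Theorem 1(i)

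**Sketch of proof.** We bound how much one state can amplify the oscillation of its inputs $u_k$. To get the exact factor, we control the partial partition functions of all subsets of actions together, and compare them with the solution of a differential equation.

**Proof.** Here $0<\beta<1$. After rescaling, we may assume $\theta=1$.

**Lemma 1.** *Let $L<U$. There is an open interval of length $(U-L)/(1-\beta)$, containing $[L,U]$ and depending only on $(L,U,\beta)$, with the following property. Consider a state whose entries $\delta_k(a)$ are bounded, follow (3), and each receive an infinite sum of step sizes. If all limit points of its inputs $u_k$ lie in $[L,U]$, then all limit points of $y_k$ at this state lie in that interval.*

*Proof.* Set $\nu=1/(1-\beta)>1$, $K_+=e^{\nu U}$, $K_-=e^{\nu L}$ and $p_a=\pi_*(a|s)$. For $I\subseteq\mathcal A$, let
$$p(I)=\sum_{a\in I}p_a,\qquad Z_k(I)=\sum_{a\in I}p_ae^{\delta_k(a)} .$$
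Let $\overline Z(I)$ and $\underline Z(I)$ be the upper and lower limits of $Z_k(I)$. Note that $Z_k(\mathcal A)=e^{y_k}$.

*Step 1.* We show that every nonempty $I$ contains actions $a$ and $b$ such that
$$\overline Z(I)-\overline Z(I\setminus a)\le p_aK_+\big(\overline Z(I)+\underline Z(I^c)\big)^{1-\nu},\tag{4}$$
$$\underline Z(I)-\underline Z(I\setminus b)\ge p_bK_-\big(\underline Z(I)+\overline Z(I^c)\big)^{1-\nu}.\tag{5}$$

Fix $\xi>0$. We claim that infinitely many updates in $I$ have drift at least $-\xi$ and end with $Z_{k+1}(I)\ge\overline Z(I)-\xi$. Otherwise, every late update in $I$ either has drift below $-\xi$, and so decreases $Z_k(I)$, or ends below $\overline Z(I)-\xi$. If the second case occurs once, $Z_k(I)$ stays below that level forever, which contradicts the definition of $\overline Z(I)$. If it never occurs, the entries in $I$ tend to $-\infty$, which contradicts boundedness.

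After such an update, of action $a$ say, the drift is still at least $-\xi$, since there is no overshoot. As $\beta\nu=\nu-1$, this reads
$$e^{\delta_{k+1}(a)}\le e^{\nu(u_k+\xi)}Z_{k+1}(\mathcal A)^{1-\nu}.$$
Let $\xi\to0$ along a sequence of such updates with a common action $a$. Then $Z_{k+1}(I)\to\overline Z(I)$, and the lower limit of $Z_{k+1}(\mathcal A)$ is at least $\overline Z(I)+\underline Z(I^c)$. Passing to the limit in $Z_{k+1}(I)=Z_{k+1}(I\setminus a)+p_ae^{\delta_{k+1}(a)}$ gives (4). The same argument with the inequalities reversed gives (5).

*Step 2.* For $x\in[0,1]$, define
$$\zeta(x)=c\big((1-x)K_-^\nu+xK_+^\nu\big)^{1/\nu},\qquad c^\nu=\frac{\nu(K_+-K_-)}{K_+^\nu-K_-^\nu}.$$
Then $\zeta'=(K_+-K_-)\zeta^{1-\nu}$, with $\zeta(0)=cK_-$ and $\zeta(1)=cK_+$. Let
$$F(x)=K_+\int_0^x\zeta^{1-\nu},\qquad f(x)=K_-\int_{1-x}^1\zeta^{1-\nu}.$$
The function $F$ is strictly concave, and $f$ is strictly convex. Integrating the differential equation gives
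$$F(x)+f(1-x)=\zeta(x),\qquad F(1)=cK_+,\qquad f(1)=cK_- .$$

*Step 3.* Let $\Delta$ be the largest of the numbers $\overline Z(I)-F(p(I))$ and $f(p(I))-\underline Z(I)$, over all $I\subseteq\mathcal A$. Suppose that a nonempty $I$ attains it, and put $x=p(I)$.

If $\overline Z(I)=F(x)+\Delta$, then $\underline Z(I^c)\ge f(1-x)-\Delta$ gives $\overline Z(I)+\underline Z(I^c)\ge\zeta(x)$. By (4),
$$\overline Z(I)-\overline Z(I\setminus a)\le p_aF'(x)<F(x)-F(x-p_a).$$
So $I\setminus a$ gives a number larger than $\Delta$, a contradiction.

If $\underline Z(I)=f(x)-\Delta$, then likewise $\underline Z(I)+\overline Z(I^c)\le\zeta(1-x)$. By (5),
$$\underline Z(I)-\underline Z(I\setminus b)\ge p_bf'(x)>f(x)-f(x-p_b),$$
and $I\setminus b$ gives the same contradiction.

Thus only the empty set attains $\Delta$, and $\Delta=0$. Taking $I=\mathcal A$ gives $cK_-<\underline Z(\mathcal A)\le\overline Z(\mathcal A)<cK_+$. By the mean value theorem, $c=e^{-(\nu-1)u}$ for some $u\in(L,U)$. The limit points of $y_k$ therefore lie in
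$$\big(\nu L-(\nu-1)u,\ \nu U-(\nu-1)u\big).$$
This interval contains $[L,U]$ and has length $\nu(U-L)$. ∎

Let $[L_0,U_0]$ be the smallest interval containing $0$ and the limit points of $y_k(s)$ for all $s$. By (3), the limit points of $u_k$ lie in $[\gamma L_0,\gamma U_0]$. If $L_0<U_0$, Lemma 1 places $[L_0,U_0]$ inside an open interval of length
$$\frac{\gamma}{1-\beta}(U_0-L_0)\le U_0-L_0,$$
which is impossible. Hence $y_k\to0$. At the updated entry, (3) becomes $\delta_{k+1}=(1-(1-\beta)\eta_k)\delta_k+\eta_k\,o(1)$. It follows that $\delta_k\to0$, and so $\psi_k\to\psi_*$. ∎

### B.2 Proof of Theorem 1(ii)

**Sketch of proof.** Each state has a ladder of actions with decreasing rewards. If its successor has a high value, updating from the worst action to the best makes all entries high. If its successor has a low value, updating in the opposite order pushes each entry below that of the worst action.

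**Proof.** Rescale so that $r_{\max}=1$. The assumption is then that $\theta$ is small. Let
$$n=\Big\lceil\frac{2}{(\beta+\gamma-1)H}\Big\rceil,\qquad \xi=2H\theta\ell,\qquad \ell=\ln(n+1).$$
The states are $\mathbb Z/3\mathbb Z$ and the actions are $j=0,\dots,n$. Action $j$ has reward $-j/n$ and leads from $s$ to $s+1$. Take $\theta$ small enough that
$$2\xi\le 1/n,\qquad ne^{-1/(2n\theta)}+\theta\ell\le1/4 .$$
In particular, $2\xi+1/n\le(\beta+\gamma-1)H\le H-1$.

Initialize all entries of states $0$ and $2$ at $0$, and those of state $1$ at $-H$. Since $\gamma\xi=\xi-2\theta\ell$, the boundedness argument of Appx. A gives, at all times,
$$-H-\xi\le\max_j\psi(s,j)\le\xi.\tag{6}$$
Call a state *high* if $\psi(s,j)\ge-j/n-\xi$ for all $j$, and *low* if $\psi(s,j)\le-H+\xi$ for all $j$.

A *block* updates one entry $(s,j)$ repeatedly. During a block, $Q_j=-j/n+\gamma v(s+1)$ is fixed, and the entry $x$ moves by $\eta_k\rho(x)$, where
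$$\rho(x)=Q_j-(1-\beta)x-\beta v(s)\le Q_j-x .$$
If $\rho(x_0)\ge\theta\ell$, the entry is at least $x_0$ after finitely many updates. It then stays so, because the update map is nondecreasing. Symmetrically, if $\rho(x_0)\le-\theta\ell$, it eventually stays at most $x_0$. We make each block long enough to reach its goal and to have a total step size of at least one.

*Raising a low state whose successor is high.* Here
$$-j/n-\xi+2\theta\ell\le Q_j\le-j/n+\xi-\theta\ell .$$
Process $j=n,\dots,0$, bringing entry $j$ into $[-j/n-\xi,\,-j/n+\xi]$. At the upper endpoint, $\rho\le-\theta\ell$. Let $x_0$ be the lower endpoint. Entries already processed are at most $-(j+1)/n+\xi\le x_0$, and the other ones are at most $-H+\xi\le x_0$. So $v(s)\le x_0+\theta\ell$ when entry $j$ equals $x_0$, and $\rho(x_0)\ge\theta\ell$. Each block therefore succeeds, and the state ends high.

*Lowering a high state whose successor is low.* Here $Q_j\le-j/n-\gamma H+\xi-\theta\ell$. Process $j=0,\dots,n$. For $j<n$, entry $j+1$ is still untouched, so $v(s)\ge-(j+1)/n-\xi$. At $x_0=-H-1/n$, this gives
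$$\rho(x_0)\le-(\beta+\gamma-1)H+1/n+2\xi-\theta\ell\le-\theta\ell .$$
We can thus bring entry $j$ to at most $-H-1/n$. For $j=n$, we have $Q_n\le-H+\xi-\theta\ell$, so we can bring the entry to at most $-H+\xi$. The state ends low. By (6), its last entry is at least $-H-\xi$, and so
$$\pi(n|s)\ge1-ne^{-1/(2n\theta)}.\tag{7}$$

*The schedule.* In phase $t=0,1,\dots$, process state $t\bmod3$. Lower it if $t$ is even, and raise it if $t$ is odd. This state was last processed in phase $t-3$, of the opposite parity. Its successor was last processed in phase $t-2$, of the same parity. The initial table plays the role of phases $-3,-2,-1$. Every phase therefore meets its precondition. If $\tau>0$ and the step size is constant, the entries are uniformly bounded, so a single block length works for all blocks.

*The loss.* At any time after phase 0, some state $s$ has been lowered and not touched since. It satisfies (7). Its expected one-step reward, with or without the entropy bonus, is then at least $\pi(n|s)-\theta\ell\ge3/4$ below the optimal one. Transitions do not depend on actions, and from $s-1$ this state is visited at times $1,4,7,\dots$. Both losses are therefore at least
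$$\frac34\cdot\frac{\gamma}{1-\gamma^3}\ge\frac{\gamma H}4 .\qquad∎$$

### B.3 Proof of Theorem 2

**Sketch of proof.** An eigenvalue with nonnegative real part requires some state to amplify an oscillation by at least $1/\gamma$. The inverse of the largest amplification is the distance from the origin to the convex hull of a planar curve. We compute this distance, and then build a ring that supplies the phases needed to approach it.

**Proof.** For a table $\delta$, write $y=\langle\pi_*,\delta\rangle$. Then $J\delta=\gamma Py-(1-\beta)\delta-\beta y$. Let $\operatorname{Re}z\ge0$. At a state $s$, put
$$p_a=\pi_*(a|s),\qquad g_a=\frac1{1-\beta+z/d(s,a)},\qquad w=\frac{1+\beta\sum_ap_ag_a}{\sum_ap_a|g_a|}.$$
The equation $DJ\delta=z\delta$ is equivalent to $\delta=g\,(\gamma Py-\beta y)$. So $z$ is an eigenvalue if and only if some $y\ne0$ satisfies, at every state,
$$\Big(1+\beta\sum_ap_ag_a\Big)y(s)=\gamma\sum_ap_ag_a\,Py(s,a).\tag{8}$$

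By conjugation, we may assume $\operatorname{Im}z\ge0$. Write $g_a=|g_a|e^{-\mathrm i\varphi_a}$ with $\varphi_a\in[0,\pi/2)$, and let $\mu$ be the probability vector proportional to $p_a|g_a|$. Then
$$w=\sum_a\mu_a\big(|g_a|^{-1}+\beta e^{-\mathrm i\varphi_a}\big),\qquad |g_a|^{-1}\ge\frac{1-\beta}{\cos\varphi_a},\tag{9}$$
with equality exactly when $\operatorname{Re}z=0$. Define
$$X(\varphi)=\frac{1-\beta}{\cos\varphi}+\beta\cos\varphi,\qquad Y(\varphi)=\beta\sin\varphi,$$
and let $h(t)$ be the function maximized in (2). We have
$$1-X(\varphi)=\beta(1-\cos\varphi)\Big(1-\frac{\tau}{\lambda\cos\varphi}\Big)=Y(\varphi)\,h\big(\tan\tfrac\varphi2\big).\tag{10}$$
Hence $X+mY\ge1$. The function $h$ is strictly concave, because $t(1+t^2)/(1-t^2)=t+2t^3+2t^5+\cdots$. Let $t_*$ be its maximizer, and let $\varphi_*=2\arctan t_*$.

*Part (i).* Suppose that $z$ is an eigenvalue, and consider a state where $|y|$ is largest. There, (8) gives $|w|\le\gamma$. On the other hand, (9) and (10) give $\operatorname{Re}w-m\operatorname{Im}w\ge1$, so $|w|\ge\gamma_c$ by the Cauchy-Schwarz inequality. This is a contradiction if $\gamma<\gamma_c$.

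If $\gamma=\gamma_c$, equality forces $\operatorname{Re}z=0$ and $\varphi_a\in\{0,\varphi_*\}$ for all $a$. The angles are all zero if $z=0$, and all positive otherwise. So the $g_a$ share a common value $g$, and
$$|w|=|1/g+\beta|=|1+z/d(s,a)|\ge1>\gamma,$$
again a contradiction.

*Part (ii).* Since $\gamma_c<\gamma<1$, we have $0<m\le t_*<1$ and $\beta>1/2$. Thus
$$Y(\varphi_*)=\frac{2\beta t_*}{1+t_*^2}>\frac m{1+m^2},$$
and $\bar\mu=m/\big((1+m^2)Y(\varphi_*)\big)$ lies in $(0,1)$. By (10),
$$1-\bar\mu+\bar\mu\big(X(\varphi_*)-\mathrm iY(\varphi_*)\big)=\frac{1-\mathrm im}{1+m^2},\tag{11}$$
a number of modulus $\gamma_c$.

Choose $\bar p\in(0,1)$ such that $\bar p\cos\varphi_*/(1-\bar p+\bar p\cos\varphi_*)=\bar\mu$. Take actions $0,\dots,n$, with $p_0=1-\bar p$ and $p_a=\bar p/n$ for $a\ge1$. With $N$ states, $d(s,a)=p_a/N$ and $z=z'/N$, the numbers $g_a=(1-\beta+z'/p_a)^{-1}$ do not depend on $N$. Start from
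$$z'=\mathrm i\,(1-\beta)\frac{\bar p}n\tan\varphi_* .$$
Then $\varphi_a=\varphi_*$ for $a\ge1$, and $\varphi_0\to0$ as $n\to\infty$. By (9), $w$ tends to the number in (11). Fix $n$ such that $|w|<\gamma$. Then add a small positive real number to $z'$, keeping $|w|<\gamma$.

The numbers $\omega_a=w|g_a|/(\gamma g_a)$ lie in the open unit disk. For $N$ large enough, each is a convex combination of the $N$-th roots of unity, say $\omega_a=\sum_j\kappa_a(j)e^{2\pi\mathrm ij/N}$. On $\mathcal S=\mathbb Z/N\mathbb Z$, define
$$P(s+j|s,a)=\kappa_a(j),\qquad r(s,a)=\tau\ln p_a .$$
Then $v_*^\tau=0$ and $\pi_*(a|s)=p_a$. By rotation invariance, the uniform distribution on states is stationary for $\pi_*$. The vector $y(s)=e^{2\pi\mathrm is/N}$ satisfies $Py(s,a)=\omega_ay(s)$, and therefore solves (8). So $z$ is an eigenvalue with positive real part.

*Part (iii).* We use the following result.

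**Fact** (Pemantle [11, Thm. 1]). *Let $x_{k+1}=x_k+\eta_k\Phi(x_k)+\xi_k$ in a Euclidean space, with $\Phi$ smooth and $\mathbb E[\xi_k|\mathcal F_k]=0$. Let $x_*$ be a zero of $\Phi$ at which the Jacobian has an eigenvalue with positive real part. Suppose there are $\alpha\in(1/2,1]$ and $c_1,\dots,c_4>0$ such that, for large $k$, for $x_k$ near $x_*$ and for every unit vector $e$,*
$$c_1k^{-\alpha}\le\eta_k\le c_2k^{-\alpha},\qquad \mathbb E[(\xi_k\cdot e)^+|\mathcal F_k]\ge c_3k^{-\alpha},\qquad |\xi_k|\le c_4k^{-\alpha}.$$
*Then $\mathbb P(x_k\to x_*)=0$.*

For our two sampling rules, the mean fields are $\Phi(\psi)=DG(\psi)$ and $\Phi(\psi)=\pi_\psi G(\psi)/N$, the last product being entrywise. Both are smooth. Since $G(\psi_*)=0$, both have Jacobian $DJ$ at $\psi_*$.

The table is bounded. So $|\xi_k|=O(\eta_k)$, and every pair is selected with conditional probability at least some $d_0>0$. In particular, the schedule is admissible. Using that $\xi_k$ is centered, and then averaging over the sign of $\epsilon_k$, we get
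$$\mathbb E[(\xi_k\cdot e)^+|\mathcal F_k]=\tfrac12\,\mathbb E\big[|\xi_k\cdot e|\,\big|\,\mathcal F_k\big]\ge\tfrac12\eta_k\sigma\,\mathbb E\big[|e(s_k,a_k)|\,\big|\,\mathcal F_k\big]\ge\tfrac12\eta_k\sigma d_0 .$$
The Fact gives $\mathbb P(\psi_k\to\psi_*)=0$.

It remains to show that, almost surely, a vanishing loss implies $\psi_k\to\psi_*$. We have
$$q_*^\tau-q_\pi^\tau=\gamma P(v_*^\tau-v_\pi^\tau),\qquad v_*^\tau-v_\pi^\tau\ge\tau\,\mathrm{KL}(\pi\|\pi_*).$$
Every state of the ring is a possible successor of some pair, so a vanishing loss implies $\pi_k\to\pi_*$. Equivalently, $\delta_k-y_k\to0$. At the updated entry, (3) then becomes
$$\delta_{k+1}=(1-\eta_k)\delta_k+\eta_k\big(\gamma Py_k+o(1)\big).$$
Since $\|y_k\|_\infty\le\|\delta_k\|_\infty$, we obtain $\limsup\|\delta_k\|_\infty\le\gamma\limsup\|\delta_k\|_\infty$. Hence $\delta_k\to0$ and $\psi_k\to\psi_*$. ∎

### B.4 Proof of Proposition 1

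For $\tau=0$, we have $G(\psi_k)=r+\gamma Pv_k-v_k$, which is bounded by Appx. A. The increments $\psi_{k+1}-\psi_k-\eta_kDG(\psi_k)$ are martingale differences of size $O(\eta_k)$, so their sum converges almost surely. Let $t_k=\sum_{j<k}\eta_j$ and $\bar v_k=t_k^{-1}\sum_{j<k}\eta_jv_j$. Summing the updates gives
$$\frac{D^{-1}\psi_k}{t_k}=r+\gamma P\bar v_k-\bar v_k+O(1/t_k).$$

Since $\max_a\psi_k(s,a)$ is bounded, the maximum over actions of the left side tends to zero. So the Bellman optimality residual of $\bar v_k$ vanishes, and $\bar v_k\to v_*$. The left side then tends to $q_*-v_*$.

For every suboptimal action, it follows that $\psi_k(s,a)\to-\infty$, and hence that $\pi_k(a|s)\to0$. We conclude with the standard bound $\|q_*-q_{\pi_k}\|_\infty\le\gamma H\,\|v_*-\langle\pi_k,q_*\rangle\|_\infty$. ∎
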